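\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\M{\mathcal{M}}
\def\G{\mathcal{G}}
\def\X{\mathfrak{X}}
\def\R{\mathbb{R}}
\def\Hel{\mathcal{H}}
\def\dd{\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Cal}{Cal}
\DeclareMathOperator{\inte}{int}

\title{On Non-Linear Operators for Incompressible Fields\\ and the Uniqueness of Helicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the continuous operators on exact divergence-free vector fields that commute with the volume-preserving diffeomorphisms of a manifold of dimension $d\geq 3$. The fields range over a Banach space with less than one derivative, such as $L^p$, $C^0$ or $C^\alpha$ with $\alpha<1$. For $d=3$, we prove that every such operator with scalar output is a function of the helicity $\Hel$. On these spaces, the uniqueness of helicity conjectured by Arnold and Khesin thus holds under continuity alone, whereas earlier theorems require a differentiable functional with a regular kernel. Every such operator with vector output has the form $B\mapsto\rho(\Hel(B))B$, so a gate driven by helicity is the only non-linearity compatible with all incompressible deformations. For $d\geq4$, only constants and scalar multiplications remain. The hypotheses are sharp: both results fail on $C^1$ and in dimension two.
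\end{abstract}

\section{Introduction}

Consider a field $B$ measured on a domain $\M$, and a group of transformations of $\M$. An operator $M$ is \emph{equivariant} if transforming $B$ transforms $M[B]$ in the same way. Geometric Deep Learning builds such operators by alternating equivariant linear maps with non-linearities \cite{bronstein}. The larger the group with which a non-linearity commutes, the more architectures it can serve.

Sergeant-Perthuis, Maier, Bruna and Oyallon \cite{source} settled the case of the full diffeomorphism group acting on $L^p$. On scalar fields, the equivariant Lipschitz operators are point-wise. On vector fields, the equivariant continuous operators are multiples of the identity, so no non-linearity exists. Their interest in vector fields comes from fluid dynamics, and they ask what happens for smaller groups that are still not locally compact.

Fluid dynamics singles out one such group. The vorticity of an ideal incompressible fluid and the magnetic field of an ideal incompressible plasma are divergence-free, and both evolve by push-forward under volume-preserving diffeomorphisms. In dimension three, this action preserves the \emph{helicity}
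\[
\Hel(B)=\int_\M B\cdot\operatorname{curl}^{-1}B ,
\]
which measures the average linking of the field lines \cite{woltjer,moffatt,ak}. Each function $\rho$ then gives an equivariant operator $B\mapsto\rho(\Hel(B))B$, in general neither linear nor local. Any other invariant could be used in the same way. Classifying the operators therefore requires classifying the invariants, and Arnold and Khesin conjectured that helicity is the only one \cite[Sec.~I.9]{ak}. This is known for differentiable invariants whose derivative has a continuous kernel \cite{kud,ept,kpy}. For merely continuous invariants of $C^1$ fields, it is false (see \cite{cct} and Remark~\ref{rem-c1}).

Our first contribution is to show that continuity is enough as soon as the fields have less than one derivative: on $L^p$, $C^0$ or $C^\alpha$ with $\alpha<1$, every continuous invariant is a function of helicity. Our second contribution is to show that, on the same spaces, the helicity gates above are the only continuous equivariant operators. In higher dimensions, we show that no non-linearity survives.

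These results cannot be obtained by proving that orbits are dense in the level sets of helicity, since this is false in general, even in $L^1$ (Proposition~\ref{prop-smooth}). We use rough fields as bridges between smooth ones. Given two smooth fields that differ by a local reconnection of field lines, we construct one sequence of volume-preserving deformations that drives both to the same H\"older continuous limit. A continuous invariant must then take the same value on both.

Sec.~\ref{setup} discusses earlier work and fixes notation. Sec.~\ref{statements} states the theorems, Sec.~\ref{sketch} presents the intermediate results, and Sec.~\ref{conclusion} deduces the theorems from them. The intermediate results are proved in the Appendix.

\section{Problem Setup}\label{setup}

\subsection{Related work and motivation}

\paragraph{Commutation with all deformations}
The proofs of \cite{source} localize an operator by contracting a ball to a point, which erases part of the input. Two things prevent this here. A volume-preserving map cannot contract a ball, and multiplying a divergence-free field by an indicator function creates divergence. Helicity shows that locality does fail. We keep from \cite{source} the idea of erasing part of the input by a degenerating sequence of deformations.

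\paragraph{Uniqueness of helicity}
Serre \cite{serre} classified the conserved quantities of the Euler equations that have a first-order local density. Kudryavtseva \cite{kud} proved uniqueness of helicity for flows with a global cross-section, among invariants with a continuous derivative. On closed three-manifolds, Enciso, Peralta-Salas and Torres de Lizaur \cite{ept} proved it for \emph{regular} invariants of $C^1$ fields. These are the $C^1$ functionals whose derivative is $W\mapsto\int K(B)\cdot W$, with $K$ a continuous map from $C^1$ fields to $C^1$ fields. Khesin, Peralta-Salas and Yang \cite{kpy} treated $C^k$ fields for $k\geq4$. The proofs in \cite{ept,kpy} start by differentiating the invariant, so they do not apply to continuous ones. Our hypotheses are of a different kind: we assume no derivative, but we need the invariant to be continuous on a larger space of fields.

\paragraph{Continuous invariants}
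Cardona, Chaidez and Torres de Lizaur \cite{cct} exhibited dynamical invariants that are independent of helicity and continuous on $C^1$-open sets of fields. Weaker norms are the relevant ones in two applications. A Neural Network made of bounded linear maps and Lipschitz activations is continuous on a space like $L^p$ or $C^0$, and need not be differentiable. Taylor's theory of plasma relaxation \cite{taylor} postulates that helicity is the only ideal invariant that withstands small-scale reconnection, and the natural norm there is the energy norm $L^2$.

\paragraph{Plugs and folding}
Inserting an area-preserving map into a flow changes helicity by its Calabi invariant, a relation due to Gambaudo and Ghys \cite{gg}. Edtmair and Seyfaddini \cite{es} combine such \emph{plugs} with the abelianization of groups of area-preserving maps to extend helicity to topological flows. We borrow this formalism. Our main construction is in the spirit of symplectic folding \cite{schlenk} and of self-similar mixing by non-Lipschitz fields \cite{depauw,acm}, but uses no result from these works.

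\subsection{Notations}

Let $\M$ be a connected oriented Riemannian manifold without boundary, compact or not, of dimension $d=m+1\geq3$ and with volume form $\omega$. We identify a vector field $B$ with the $m$-form $\beta=\iota_B\omega$, and likewise $B'$ with $\beta'$, and so on. Let $\X$ be the space of smooth \emph{exact} fields: those with $\beta=\dd A$ for a smooth compactly supported form $A$. For $d=3$, these are the curls, and
\[
\Hel(B)=\int_\M A\wedge \dd A
\]
does not depend on the choice of $A$.

For an open set $U$, let $\G(U)$ be the group of time-one maps of smooth volume-preserving isotopies supported in a compact subset of $U$. The group $\G=\G(\M)$ acts by $\phi_*B=(\dd\phi\cdot B)\circ\phi^{-1}$, which is $L_{\phi^{-1}}B$ in the notation of \cite{source}. It preserves $\X$ and $\Hel$.

\begin{definition}\label{def-adm}
A Banach space $E$, continuously embedded in $L^1_{\rm loc}(\M,T\M)$, is \emph{admissible} if $\X$ is dense in $E$, if $\G$ acts on $E$ by bounded operators, and if there is $\alpha\in(0,1)$ such that for every compact $K\subset\M$,
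\[
\|B\|_E\leq C_K\|B\|_{C^\alpha}\qquad\text{for all }B\in\X\text{ supported in }K .
\]
\end{definition}

On a closed manifold or on $\R^d$, examples are the closures of $\X$ in $L^p$, $C^0$, $C^s$ and $W^{s,p}$, for $1\leq p<\infty$ and $0<s<1$.

If $d=3$ and $|\Hel(B)|\leq C\|B\|_E^2$ on $\X$, we denote by $\Hel_E$ the continuous extension of $\Hel$ to $E$. \emph{In all other cases we set $\Hel_E=0$.}

Finally, $\sigma$ is the standard volume form of $\R^m$, $\vartheta$ is a primitive of $\sigma$, and $\pi:\R^m\times\R\to\R^m$ is the projection. A vector field on $\R^m\times\R$ is \emph{horizontal} if its last component vanishes.

\section{Main theorems}

\subsection{Theorem statements}\label{statements}

\begin{theorem}[Scalar case]\label{thm-scalar}
Let $E$ be admissible, and let $I$ be a continuous real function on $E$, or on $E\setminus\{0\}$. Then $I\circ\phi_*=I$ for all $\phi\in\G$ if and only if there is a continuous $\rho:\R\to\R$ such that
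\[
I(B)=\rho(\Hel_E(B))\qquad\text{for all }B .
\]
\end{theorem}

\begin{theorem}[Vector case]\label{thm-vector}
Let $E$ be admissible, and let $M:E\to L^1_{\rm loc}(\M,T\M)$ be continuous, for instance a continuous operator $E\to E$. Then $M\phi_*=\phi_*M$ for all $\phi\in\G$ if and only if there is a continuous $\rho:\R\to\R$ such that
\[
M[B]=\rho(\Hel_E(B))\,B\qquad\text{for all }B\in E .
\]
\end{theorem}

As stated in \cite{ept}, the conjecture of Arnold and Khesin concerns multiple integrals of a density. By dominated convergence, the integrals below are continuous for the $C^0$ norm. Theorem~\ref{thm-scalar} thus proves the conjecture with no differentiability of the density.

\begin{corollary}
Let $\M$ be closed and $d=3$. Let $F(x_1,\dots,x_n,v_1,\dots,v_n)$ be measurable in the points $x_i$ and continuous in the vectors $v_i\in T_{x_i}\M$, with $\sup_{|v_i|\leq r}|F|$ integrable on $\M^n$ for every $r$. If
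\[
B\longmapsto\int_{\M^n}F(x_1,\dots,x_n,B(x_1),\dots,B(x_n))
\]
is $\G$-invariant on $\X$, then it is a continuous function of helicity.
\end{corollary}

\begin{remark}
Let $E$ be the $L^p$ closure of $\X$ on a closed three-manifold. Helicity is bounded for $p\geq3/2$, by the embedding $W^{1,3/2}\subset L^3$. It is unbounded for $p<3/2$, as the rescaling $\epsilon^{-2}B(x/\epsilon)$ in a chart shows. Hence non-linear equivariant operators exist exactly when $p\geq3/2$.
\end{remark}

\begin{remark}\label{rem-c1}
The range $\alpha<1$ is optimal. On a closed manifold, let $Z(B)$ be the maximum of $|\det\nabla B(x)|$ over the zeros $x$ of $B$, or $0$ if there are none. Invariants of this type appear in \cite{ak,cct}. The invariant $Z$ is continuous for the $C^1$ norm, by compactness and because non-degenerate zeros persist. It is unbounded on $\X$, and for $d=3$ on each level set of helicity, since \eqref{eq-cal} below adjusts helicity away from the zeros. Thus $Z$ and $B\mapsto Z(B)B$ are counterexamples to both theorems on $C^1$.
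\end{remark}

\begin{remark}
The condition $d\geq3$ is needed. On a closed surface, let $u$ be the stream function of $B$ with zero mean. For every bounded continuous $\rho$, the functional $\int\rho(u)$ is invariant, the operator $B\mapsto\rho(u)B$ is equivariant, and both are continuous on $L^p$.
\end{remark}

Completeness of $E$ is needed too, as an adaptation of a construction of Polterovich \cite{polterovich} shows.

\begin{proposition}\label{prop-smooth}
On a closed hyperbolic three-manifold, there is a $\G$-invariant function on $\X$ that is continuous for the $L^1$ norm and takes all real values on each level set of $\Hel$. In particular, no orbit in $\X$ is dense in its level set, for any admissible norm.
\end{proposition}

By Theorem~\ref{thm-scalar}, this function has no continuous extension to any admissible space.

\subsection{Proof Sketch}\label{sketch}

The proof builds larger and larger families of modifications that continuous invariants cannot detect. We keep track of where they take place.

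\begin{definition}
Let $U\subset\M$ be open and $B\in\X$. Let $E(B,U)$ be the closed affine space of fields in $E$ that equal $B$ almost everywhere outside $U$. For $B'\in\X\cap E(B,U)$, we write $B\sim_UB'$ if $I(B)=I(B')$ for every continuous $\G(U)$-invariant function $I:E(B,U)\to\R$.
\end{definition}

This is an equivalence relation. It passes to limits within $\X\cap E(B,U)$, and $\sim_V$ implies $\sim_U$ when $V\subset U$.

We use two classical theorems. Let $D\subset\R^m$ be an open ball centered at $0$. If $m=2$ and $\psi\in\G(D)$, then $\psi^*\vartheta-\vartheta=\dd F_\psi$ for a unique compactly supported function $F_\psi$, and the \emph{Calabi invariant} is $\Cal(\psi)=\int_DF_\psi\,\sigma$.

\begin{theorem}[Banyaga \cite{banyaga}; Thurston, see {\cite[Ch.~5]{banyagabook}}]\label{thm-perfect}
For $m=2$, the map $\Cal:\G(D)\to\R$ is a surjective homomorphism whose kernel is the commutator subgroup. For $m\geq3$, the group $\G(D)$ equals its commutator subgroup.
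\end{theorem}

For $m=2$, the flow of a Hamiltonian with non-zero integral gives, after normalization, a one-parameter subgroup $\psi^s$ of $\G(D)$ with $\Cal(\psi^s)=s$.

\begin{theorem}[Disc theorem, {\cite{palais}, \cite[Ch.~8]{hirsch}}]\label{thm-disc}
Let $e,e'$ be orientation-preserving embeddings of a closed $d$-ball into a connected oriented $d$-manifold without boundary. There is a compactly supported isotopy $\phi_t$ with $\phi_0=\mathrm{id}$ and $\phi_1\circ e=e'$.
\end{theorem}

The first step replaces the contraction used in \cite{source}. Volume cannot be shrunk, but a stack of horizontal slices can be folded into a very long and thin tube, in which each slice is tiny. Horizontal vectors then become short. We fold again inside this tube, and so on. Each fold acts on a field that the previous ones have already made small, so the deformed fields converge although the deformations degenerate.

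\begin{lemma}[Key lemma]\label{lem-key}
Let $Q\subset\R^m\times\R$ be a closed cube with sides parallel to the axes, and let $0<\alpha<1$. Let $B,W$ be smooth horizontal fields on $Q$, with $\supp W\subset\inte Q$. There are $\Phi_n\in\G(\inte Q)$ such that
\[
\Phi_{n*}B\ \text{ is a Cauchy sequence in }C^\alpha,\qquad\Phi_{n*}W\to0\ \text{ in }C^\alpha .
\]
\end{lemma}

Continuous invariants therefore cannot distinguish $B$ from $B+W$. Now suppose that $\beta=w^*\sigma=\dd w_1\wedge\dots\wedge\dd w_m$. The field is tangent to the level sets of each $w_j$, and stays so when another component of $w$ is changed. This lets us deform $w$ freely.

We call an $m$-form \emph{locally Clebsch} if near each point it equals $w^*\sigma$ for a smooth map $w$ to $\R^m$, of any rank. A divergence-free field is locally Clebsch wherever it does not vanish, since it is constant in a suitable volume-preserving chart.

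\begin{lemma}[Deformation of Clebsch variables]\label{lem-clebsch}
Let $B\in\X$ and let $V\subset\M$ be open. Each of the following replacements on $V$ gives a field $B'\in\X$ with $B'\sim_VB$.
\begin{enumerate}
\item Replacing $\beta=w^*\sigma$ by $w'^*\sigma$, where $w,w':V\to\R^m$ are smooth and agree outside a compact subset of $V$.
\item Replacing $\beta=g_0^*\gamma$ by $g_1^*\gamma$, where $\gamma$ is a locally Clebsch form on a manifold $N$, and $g_t:V\to N$ is a smooth homotopy independent of $t$ outside a compact subset of $V$.
\end{enumerate}
\end{lemma}

The next modification can change helicity. A \emph{flow box} of $B$ is an orientation-preserving embedding $e:\overline D\times[0,1]\to\M$ with $e^*\beta=\pi^*\sigma$. Given $\psi\in\G(D)$, choose a smooth $w:\overline D\times[0,1]\to\R^m$ that equals $\pi$ near the bottom and the side, and $\psi\circ\pi$ near the top. \emph{Inserting the plug} $\psi$ means replacing $\pi^*\sigma$ by $w^*\sigma$ in the box. We denote the result by $B\#_e\psi$.

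This field is in $\X$, because a closed $(d-1)$-form with compact support in an open $d$-cell has a compactly supported primitive there. By Lemma~\ref{lem-clebsch}(1), its equivalence class does not depend on $w$. We will show that a plug can be detached from the surrounding field and carried elsewhere. Plugs then commute, and Theorem~\ref{thm-perfect} applies.

\begin{lemma}[Plugs act only through helicity]\label{lem-plug}
If $d=3$, then
\begin{equation}\label{eq-cal}
\Hel(B\#_e\psi)=\Hel(B)-\Cal(\psi).
\end{equation}
For any $d\geq3$, let $B\in\X$ be locally Clebsch on a connected open set $\Omega$. Let each of $B'$ and $B''$ be obtained from $B$ by inserting plugs in finitely many disjoint flow boxes in $\Omega$. If $d=3$, assume that $\Hel(B')=\Hel(B'')$. Then $B'\sim_\Omega B''$.
\end{lemma}

Away from the zeros of a field, small perturbations decompose into plugs. Near non-degenerate zeros they can be cut off, because $\alpha<1$. Following a generic path of fields then gives the central statement.

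\begin{proposition}\label{prop-main}
Let $U$ be connected and open. Let $B_0,B_1\in\X$ satisfy $\beta_1-\beta_0=\dd a$, where $a$ is smooth with compact support in $U$, and $B_0$ is not identically zero on $U\setminus\supp a$. If $d=3$, assume that $\Hel(B_0)=\Hel(B_1)$. Then $B_0\sim_UB_1$.
\end{proposition}

\subsection{Conclusion of the proofs}\label{conclusion}

The ``if'' parts of both theorems are immediate. For the converses, we use Proposition~\ref{prop-main} in the following form.

\begin{quote}
$(*)$ Let $B_0,B_1\in\X$ agree and be non-zero near a closed coordinate ball $\overline V$. If $d=3$, assume that they have the same helicity. Then $B_0\sim_{\M\setminus\overline V}B_1$.
\end{quote}

Indeed, a compactly supported primitive $a$ of $\beta_1-\beta_0$ is closed on a slightly larger ball. It has degree $d-2\geq1$, so it equals $\dd c$ there. Subtracting $\dd(\chi c)$ for a cutoff $\chi$ makes $a$ vanish near $\overline V$, and $\M\setminus\overline V$ is connected.

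\begin{proof}[Proof of Theorem~\ref{thm-scalar}]
By continuity it suffices to treat $E\setminus\{0\}$. Let $B_0,B_1\in\X\setminus\{0\}$, with the same helicity if $d=3$. Each equals the last coordinate field in some volume-preserving chart. Any germ of a diffeomorphism preserving $\omega$ is the germ of an element of $\G$. To see this, use transitivity of $\G$ to reduce to a germ that fixes a point, join it to the identity by rescaling and by connectedness of $SL_d(\R)$, and cut off a potential of the generating field.

We may therefore assume that $B_0=B_1\neq0$ near a closed ball $\overline V$. The space $E(B_0,\M\setminus\overline V)$ does not contain $0$, so $(*)$ gives $I(B_0)=I(B_1)$. For $d\geq4$, the function $I$ is then constant by density.

For $d=3$, we get $I=\rho\circ\Hel$ on $\X\setminus\{0\}$. By \eqref{eq-cal}, the continuous curve $s\mapsto B\#_e\psi^s$ has helicity $\Hel(B)-s$. Thus $\rho$ is defined and continuous on all of $\R$. If $\Hel$ is bounded for the norm of $E$, density concludes the proof.

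Otherwise, there are $W_n\in\X$ and a sign $\varepsilon$ with $\|W_n\|_E\to0$ and $\Hel(W_n)=\varepsilon$. Fix $B\in\X\setminus\{0\}$ and $c>0$. We have $\Hel(B+tW_n)=\Hel(B)+b_nt+\varepsilon t^2$ for some $b_n\in\R$. On the half-line where $\varepsilon b_nt\geq0$, we find $t_n$ with $|t_n|\leq\sqrt c$ and $\Hel(B+t_nW_n)=\Hel(B)+\varepsilon c$. Letting $n\to\infty$ gives $\rho(\Hel(B)+\varepsilon c)=\rho(\Hel(B))$. Hence $\rho$ is constant, and so is $I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-vector}]
Let $B\in\X$ and $B(x)\neq0$. Take a volume-preserving chart $(\xi,z)$ around $x$ in which $B=\partial_z$, and a small ball $V\ni x$. Let $Y$ be one of the fields $\partial_{\xi_j}$, $\partial_z$, $\xi_j\partial_z$, which are divergence-free and commute with $\partial_z$. Cutting off its potential gives an element of $\X$ equal to $Y$ near $\overline V$, with flow $\phi_t\in\G$.

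For small $t$, we have $\phi_{t*}B=B$ near $\overline V$, so $\phi_{t*}B\sim_{\M\setminus\overline V}B$ by $(*)$. For every test field $\chi$ supported in $V$, the function $B'\mapsto\int M[B']\cdot\chi$ is continuous and $\G(\M\setminus\overline V)$-invariant. Therefore
\[
M[B]=M[\phi_{t*}B]=\phi_{t*}M[B]\qquad\text{on }V ,
\]
and $[Y,M[B]]=0$ on $V$ in the sense of distributions. The translations show that $M[B]$ is constant on $V$. The fields $\xi_j\partial_z$ show that its horizontal part vanishes. So on $\{B\neq0\}$, the field $M[B]$ is a locally constant multiple of $B$.

Now let $B\in E\setminus\{0\}$, and let $\Omega$ be a connected, relatively compact open set on which $B$ is not almost everywhere zero. By density and transversality, $B$ is a limit of fields $B_n\in\X$ with finitely many zeros in $\Omega$. A finite set does not disconnect $\Omega$, so $M[B_n]=\lambda_nB_n$ almost everywhere on $\Omega$, with $\lambda_n\in\R$. Both $B_n$ and $M[B_n]$ converge in $L^1(\Omega)$. Hence $\lambda_n$ converges and $M[B]$ is a constant multiple of $B$ on $\Omega$.

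Exhausting $\M$ by such sets gives $M[B]=\lambda(B)B$ for all $B\neq0$. The function $\lambda$ is invariant. It is continuous, since it is locally a quotient $\int M[B]\cdot\chi\,/\int B\cdot\chi$. Theorem~\ref{thm-scalar} gives $\lambda=\rho\circ\Hel_E$, and $M[0]=0$ follows by continuity.
\end{proof}

\section{Remarks and conclusion}

Passing from all deformations to incompressible ones, and from all vector fields to exact ones, creates a single family of non-linearities. It exists only in dimension three, and it is global: one number is pooled from the whole field and used as a gate. A network that is continuous on an admissible space and has this symmetry can compute nothing else. In particular, it cannot detect any knotting or linking of field lines beyond helicity. We leave three questions open.

\paragraph{The exact modulus of continuity}
The construction behind Proposition~\ref{prop-smooth} relies on uniqueness of trajectories. This suggests that the precise boundary between $C^\alpha$ and $C^1$ is Osgood's condition. Our estimates are not sharp enough to decide this.

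\paragraph{Sobolev fields}
The spaces $W^{1,p}$ are not admissible, and the proof of Lemma~\ref{lem-key} gives no decay of gradients. Their continuous invariants remain to be described.

\paragraph{Several channels}
A tuple of fields has mutual helicities, and also point-wise covariants such as $\omega(B_1,B_2,B_3)$. Classifying operators on tuples would describe the multi-channel layers with this symmetry.

\appendix
\section{Technical Lemmata}

\subsection{Folding}

Write $(\xi_1,\dots,\xi_m,y)$ for the coordinates of $\R^m\times\R$. The next lemma squeezes one horizontal direction by a factor $k$ on most of a box. What matters is that the bound in (b) does not depend on $k$.

\begin{lemma}[One fold]\label{lem-fold}
There is a constant $C_0=C_0(d)\geq1$ with the following property. Let $0<\delta\leq1/32$, $k\geq C_0\delta^{-2}$ and $1\leq i\leq m$. Let $R$ be a closed box parallel to the axes, with horizontal sides $a_1,\dots,a_m$ and vertical side at least $\max_ja_j$. Put $\kappa=\max_{j,j'}a_j/a_{j'}$. Let $R'$ be the concentric box scaled by $1-8\delta$, and let $\Lambda$ be the linear map that divides $\xi_i$ by $k$ and multiplies $y$ by $k$. Then there is $\Theta\in\G(\inte R)$ such that:
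\begin{enumerate}
\item[(a)] $|\nabla\Theta|+|\nabla\Theta^{-1}|+a_i|\nabla^2\Theta|\leq(k\kappa)^{C_0}$ on $R$;
\item[(b)] $P=\Theta\circ\Lambda^{-1}$ satisfies $|\nabla P|,\ |(\nabla P)^{-1}|\leq C_0/\delta$ on $\Lambda(R')$.
\end{enumerate}
\end{lemma}

\begin{proof}
After relabeling, translating and dilating, we may assume that $i=1$ and that the first side of $R$ is $[0,1]$. Constants $C$ depend only on $d$.

\textbf{Step 1: a generating function.}
Let $T:\R\to[\delta,1-\delta]$ be a $1$-periodic tent map with slopes $\pm2(1-2\delta)$. Let $\mu(X)$ be the measure of $\{t\in[0,1]:T(t)<X\}$, so that $\mu'=(1-2\delta)^{-1}1_{[\delta,1-\delta]}$. Define
\[
S_0(X,s)=(1-3\delta)\int_0^s\big(1_{\{T(t)<X\}}-\mu(X)\big)\,\dd t .
\]
This function is $1$-periodic in $s$, is $1$-Lipschitz in each variable, and vanishes for $X\notin[\delta,1-\delta]$.

Fix a smooth even probability density $\eta$ supported in $[-2,2]$, constant on $[-1,1]$ and non-increasing on $[0,\infty)$. Put $\eta_k(t)=k\eta(kt)$, and let $S$ be the convolution of $S_0$ with $\eta_k(X)\eta_{4k}(s)$. Then $S$ vanishes near $X=0$ and $X=1$, and
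\begin{equation}\label{eq-S}
|S|\leq1,\qquad|\nabla^jS|\leq Ck^{j-1}\quad(j=1,2,3).
\end{equation}
Using subscripts for partial derivatives of $S$, we have
\[
J:=1+S_{Xs}=\nu(X,s)+b(X),
\]
where
\[
\nu(X,s)=(1-3\delta)\int\eta_k\big(X-T(s-t)\big)\,\eta_{4k}(t)\,\dd t,\qquad b=1-(1-3\delta)\,\mu'*\eta_k .
\]
Here $\nu\geq0$, $b\geq\delta$, $\int_0^1b=3\delta$ and $\int_0^1J\,\dd X=1$. We claim that
\begin{equation}\label{eq-J}
4\delta\leq X+S_s(X,s)\leq1-4\delta\quad\Longrightarrow\quad J(X,s)\geq\delta k/3 .
\end{equation}
Since $X+S_s=\int_0^XJ$, the hypothesis implies that $\nu(\cdot,s)$ has mass at least $\delta$ on each side of $X$. In the integral defining $\nu$, we have $|T(s-t)-T(s)|\leq1/k$. By the choice of $\eta$, the function $\nu(\cdot,s)$ is therefore supported within $3/k$ of $T(s)$, non-decreasing to the left of $T(s)$, and non-increasing to the right. Its mass on the side of $X$ away from $T(s)$ is thus at most $3\nu(X,s)/k$. This proves \eqref{eq-J}.

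\textbf{Step 2: the diffeomorphism.}
Write $\xi'=(\xi_2,\dots,\xi_m)$. Let $0\leq\chi(\xi',y)\leq1$ be a cutoff supported in the interior of the projection of $R$ and equal to $1$ near the projection of $R'$. We can arrange that $|\chi_y|\leq C/\delta$ and $|\nabla^j\chi|\leq C(\kappa/\delta)^j$ for $j\leq3$. The function
\[
\Gamma(X,\xi',y)=k^{-1}\chi(\xi',y)\,S(X,ky)
\]
has compact support in $\inte R$. For $C_0$ large,
\[
1+\Gamma_{Xy}=(1-\chi)+\chi J+k^{-1}\chi_yS_X\ \geq\ \delta-\frac{C}{k\delta}\ \geq\ \frac\delta2 .
\]
Consider the maps
\[
u(X,\xi',y)=(X+\Gamma_y,\ \xi',\ y),\qquad v(X,\xi',y)=(X,\ \xi',\ y+\Gamma_X).
\]
Each changes one coordinate in a strictly increasing way and is the identity near $\partial R$. So both are diffeomorphisms of $R$, with the same Jacobian $1+\Gamma_{Xy}$. Hence $\Theta=v\circ u^{-1}$ preserves volume. Replacing $\Gamma$ by $t\Gamma$, for $0\leq t\leq1$, shows that $\Theta\in\G(\inte R)$. The derivatives of $\Gamma$ up to order three, and the inverse of the Jacobian, are bounded by a fixed power of $k\kappa$. This gives (a).

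\textbf{Step 3: the inner box.}
On $u^{-1}(R')$ we have $\chi=1$, and the hypothesis of \eqref{eq-J} holds with $s=ky$. There $u$ and $v$ fix $\xi'$ and act on the other two coordinates independently of it. In the variables $(X,s)$,
\[
\Lambda u=\Big(\frac{X+S_s}k,\ s\Big),\qquad v=\Big(X,\ \frac{s+S_X}k\Big),
\]
with Jacobian matrices
\[
\begin{pmatrix}J/k&S_{ss}/k\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&0\\S_{XX}/k&J/k\end{pmatrix}.
\]
Their entries are bounded by \eqref{eq-S}, and their determinants are at least $\delta/3$ by \eqref{eq-J}. Since $P=v\circ(\Lambda u)^{-1}$, this gives (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-key}]
\textbf{Step 1: nested folds.}
Fix $N>3m/(1-\alpha)$. Choose $\delta_0\leq1/32$ so that $\supp W$ lies in the interior of the concentric cube obtained by scaling $Q$ by $1-16\delta_0$. Put
\[
\delta_n=2^{-n}\delta_0,\qquad k_n=C_0\delta_n^{-N},\qquad R_0=Q .
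\]
Given $R_n$, apply Lemma~\ref{lem-fold} with $\delta_n$, $k_n$ and $i=1+(n\bmod m)$. This gives $\Theta_n$, $\Lambda_n$ and $P_n$, and we set $R_{n+1}=\Lambda_n(R_n')$. The vertical side remains the longest, and $P_n$ is a volume-preserving embedding of $R_{n+1}$ into $R_n$. Let
\[
\mathcal P_n=P_0\circ\dots\circ P_{n-1}:R_n\to Q,\qquad\mathcal L_n=\Lambda_{n-1}\cdots\Lambda_0 .
\]
The set $Q_n=\mathcal L_n^{-1}(R_n)$ is the cube $Q$ scaled about its center by $\prod_{j<n}(1-8\delta_j)\geq1-16\delta_0$. Its interior contains $\supp W$.

Define $\Phi_0=\mathrm{id}$ and $\Phi_{n+1}=(\mathcal P_n\Theta_n\mathcal P_n^{-1})\circ\Phi_n$, where the conjugate is extended by the identity outside $\mathcal P_n(R_n)$. Then $\Phi_n\in\G(\inte Q)$. By induction, $\Phi_n=\mathcal P_n\mathcal L_n$ on $Q_n$. With $B_n=\mathcal L_{n*}B$ and $W_n=\mathcal L_{n*}W$ on $R_n$, it follows that
\begin{equation}\label{eq-incr}
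\Phi_{n+1*}B-\Phi_{n*}B=\mathcal P_{n*}(\Theta_{n*}B_n-B_n),\qquad\Phi_{n*}W=\mathcal P_{n*}W_n .
\end{equation}
Both right-hand sides have compact support in $\mathcal P_n(\inte R_n)$ and are extended by zero.

\textbf{Step 2: estimates.}
Write $x_n\lesssim y_n$ if $x_n\leq C^{n+1}y_n$ for some $C$ independent of $n$. Set
\[
r_n=2^{-Nn^2/(2m)},\qquad L_n=2^{n^2/2}.
\]
Each horizontal diagonal entry of $\mathcal L_n$ is the product of the $k_j^{-1}$ over the indices $j<n$ in one residue class modulo $m$. These entries, and the horizontal sides of $R_n$, are thus both $\lesssim r_n$ and $\gtrsim r_n$. In particular $k_n\kappa_n\lesssim1$, where $\kappa_n$ is the ratio $\kappa$ for $R_n$.

The vertical components of $B$ and $W$ vanish identically, and the vertical entry of $\mathcal L_n$ is at least $1$. Hence $Y=B_n$ and $Y=W_n$ satisfy
\begin{equation}\label{eq-Y}
|Y|\lesssim r_n,\qquad|\nabla Y|\lesssim1 .
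\end{equation}
For any diffeomorphism $\Psi$, we have, at corresponding points,
\begin{equation}\label{eq-push}
|\Psi_*Y|\leq|\nabla\Psi||Y|,\qquad|\nabla(\Psi_*Y)|\leq\big(|\nabla^2\Psi||Y|+|\nabla\Psi||\nabla Y|\big)\,|(\nabla\Psi)^{-1}| .
\end{equation}
By (a), $|\nabla\Theta_n^{\pm1}|\lesssim1$ and $|\nabla^2\Theta_n|\lesssim r_n^{-1}$. So \eqref{eq-Y} also holds for $Y=\Theta_{n*}B_n-B_n$.

Next, $\prod_{j<n}(C_0/\delta_j)\lesssim L_n$, and $|\nabla^2P_j|\leq k_j^2\sup|\nabla^2\Theta_j|\lesssim r_n^{-1}$ for $j<n$. By (b) and the chain rule,
\[
|\nabla\mathcal P_n|,\ |(\nabla\mathcal P_n)^{-1}|\lesssim L_n,\qquad|\nabla^2\mathcal P_n|\lesssim L_n^2\,r_n^{-1}.
\]
By \eqref{eq-push}, both fields in \eqref{eq-incr} have supremum $\lesssim L_nr_n$ and gradient $\lesssim L_n^3$ on $Q$. By interpolation, their $C^\alpha$ norms are
\[
\lesssim r_n^{1-\alpha}L_n^3=2^{-cn^2},\qquad c=\frac12\Big(\frac{N(1-\alpha)}m-3\Big)>0 .
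\]
Since $\sum_nC^{n+1}2^{-cn^2}<\infty$, the lemma follows.
\end{proof}

\subsection{Deformation of Clebsch variables}

We first record what Lemma~\ref{lem-key} gives. Let $Q\subset V$ be a closed cube in a volume-preserving chart. Let $B,B'\in\X$ be horizontal on $Q$, with $B'-B$ supported in $\inte Q$. Take $\alpha$ from Definition~\ref{def-adm}. Since $E$ is complete, $\Phi_{n*}B$ and $\Phi_{n*}B'$ converge to the same element of $E(B,V)$. Therefore
\begin{equation}\label{eq-move}
B\sim_VB'.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem-clebsch}]
For (1), the difference $w'^*\sigma-w^*\sigma$ has the compactly supported primitive $w'^*\vartheta-w^*\vartheta$, so $B'\in\X$. We prove the equivalence in three steps.

\textbf{Step 1: one component.}
Suppose that $w'=w+hv$, with $h\in C_c^\infty(V)$ and $v\in\R^m$. Suppose also that some linear form $\ell$ satisfies $\ell(v)=0$ and $\dd(\ell\circ w)\neq0$ on $\supp h$. Put $y=\ell\circ w$. For every function $\tilde h$, the form $\dd y\wedge(w+\tilde hv)^*\sigma$ is the pull-back of an $(m+1)$-form on $\R^m$, so it vanishes. The corresponding fields are thus all tangent to the level sets of $y$.

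Near each point of $\supp h$, the function $y$ is the last coordinate of a volume-preserving chart: complete $y$ to a chart, and integrate the density of $\omega$ in the first variable. A partition of unity splits $h$ into finitely many terms, each supported inside a cube of such a chart. We add them one at a time and apply \eqref{eq-move}.

\textbf{Step 2: homotopies of non-zero rank.}
Let $K=\supp(w'-w)$ and $w_t=w+t(w'-w)$. Suppose that $\dd w_t(x)\neq0$ for all $(x,t)\in K\times[0,1]$, and fix $t_0$. At each $x\in K$, the forms $\ell$ with $\dd(\ell\circ w_{t_0})(x)=0$ make up a proper subspace. So there is a basis $\ell_1,\dots,\ell_m$ avoiding it. The conditions $\dd(\ell_i\circ\tilde w)\neq0$ persist near $x$, for all maps $\tilde w$ that are $C^1$-close to $w_{t_0}$.

Cover $K$ by finitely many such neighborhoods, with bases $(\ell^a_i)_i$, dual bases $(v^a_i)_i$ and a subordinate partition of unity $(\chi_a)$ on $K$. Then
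\[
w_t-w_{t_0}=\sum_{a,i}\chi_a\,\ell_i^a(w_t-w_{t_0})\,v_i^a .
\]
For $t$ close to $t_0$, add these terms one at a time. Step 1 applies to each, with $\ell=\ell^a_j$ for some $j\neq i$, which exists because $m\geq2$. The class of $w_t^*\sigma$ is thus locally constant in $t$, hence constant.

\textbf{Step 3: the general case.}
Take a finite-dimensional space of maps $\zeta\in C_c^\infty(V,\R^m)$ whose differentials span $\mathrm{Hom}(T_x\M,\R^m)$ at every $x\in K$. The equation $\dd(w_t+\zeta)(x)=0$ imposes $md>d+1$ conditions on $(x,t)$. By Sard's theorem, it has no solution in $K\times[0,1]$ for almost every $\zeta$. Apply Step 2 to $w+\zeta$ and $w'+\zeta$, and let $\zeta\to0$. This proves (1).

For (2), let $g_t$ be independent of $t$ outside a compact set $K$, and fix $t_0$. Cover $K$ by finitely many open sets $V_a\subset V$ such that, for all $t$ near $t_0$, the image $g_t(V_a)$ lies in a fixed open set where $\gamma=w_a^*\sigma$. Choose non-negative $\chi_a\in C_c^\infty(V_a)$ whose sum is at most $1$, and equals $1$ on $K$. For $t$ near $t_0$, the maps
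\[
x\longmapsto g_{t_0+(t-t_0)(\chi_1+\dots+\chi_a)(x)}(x)
\]
lead from $g_{t_0}$ to $g_t$ as $a$ increases. Two consecutive maps differ only on a compact subset of one $V_a$. There, (1) applies to their compositions with $w_a$. We conclude again by connectedness of $[0,1]$.
\end{proof}

\subsection{Moving and merging plugs}

\begin{lemma}[Transport of a plug]\label{lem-transport}
Let $B\in\X$ be locally Clebsch on a connected open set $\Omega$. Let $e,e'$ be flow boxes in $\Omega$ with the same base $D$. Then $B\#_e\psi\sim_\Omega B\#_{e'}\psi$ for all $\psi\in\G(D)$.
\end{lemma}

\begin{proof}
Use the same map $w$ for both insertions. Identify $D\times(0,1)$ with $\R^d$ by an orientation-preserving diffeomorphism, so that $w^*\sigma-\pi^*\sigma$ is supported in $\{|p|<1\}$.

We first surround the plug by a shell on which the field vanishes. Let $f(p)=\theta(|p|)p$, where $0\leq\theta\leq1$ is smooth, equals $1$ near $[0,1]\cup[4,\infty)$, and vanishes on $[2,3]$. Let $\gamma$ equal $w^*\sigma$ on $\{|p|\leq1\}$ and $(\pi\circ f)^*\sigma$ on $\{|p|\geq1\}$. Let $\beta_e$ equal $e_*\gamma$ in the box and $\beta$ elsewhere. Lemma~\ref{lem-clebsch}(1), applied on $e(\{|p|>1\})$, gives $B\#_e\psi\sim_\Omega\beta_e$. Likewise $B\#_{e'}\psi\sim_\Omega\beta_{e'}$.

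Theorem~\ref{thm-disc} gives an isotopy $\phi_t$ with compact support in $\Omega$ such that $\phi_1\circ e=e'$ on $\{|p|\leq5\}$. It need not preserve volume. However, $\beta_{e'}$ is locally Clebsch on $\Omega$, so Lemma~\ref{lem-clebsch}(2) gives $\beta_{e'}\sim_\Omega\phi_1^*\beta_{e'}$.

It remains to compare $\beta_e$ with $\phi_1^*\beta_{e'}$. They agree on $e(\{|p|\leq5\})$. Let $c:\Omega\to\Omega$ be $e\circ f\circ e^{-1}$, extended by the identity. On $V=\Omega\setminus e(\{|p|\leq2\})$, we have
\[
\beta_e=c^*\beta,\qquad\phi_1^*\beta_{e'}=(\phi_1\circ c)^*\beta .
\]
Choose a smooth $\tau:\Omega\to[0,1]$ that vanishes near $e(\{|p|\leq2\})$ and equals $1$ outside $e(\{|p|<3\})$. The homotopy
\[
g_t:V\to\Omega,\qquad g_t(x)=\phi_{t\tau(x)}(c(x)),
\]
starts at $c$ and is independent of $t$ outside a compact subset of $V$. Outside the shell $e(\{2<|p|<3\})$, we have $g_1=\phi_1\circ c$. On the shell, $c$ is constant, so both maps have rank at most $1<m$ and pull $\beta$ back to zero. Hence $g_1^*\beta=(\phi_1\circ c)^*\beta$ on $V$, and Lemma~\ref{lem-clebsch}(2) concludes the proof.
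\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem-plug}]
\textbf{Step 1: the formula \eqref{eq-cal}.}
Work in the box, with last coordinate $z$. Put $\vartheta_0=\pi^*\vartheta$ and $\vartheta_1=w^*\vartheta$. Let $\tau(z)$ equal $0$ near $z=0$ and $1$ near $z=1$. The form $a=\vartheta_1-\vartheta_0-\dd(\tau F_\psi)$ is a compactly supported primitive of $\dd\vartheta_1-\dd\vartheta_0$. Helicity therefore changes by $\int a\wedge(\dd\vartheta_0+\dd\vartheta_1)$. Since $\vartheta_j\wedge\dd\vartheta_j=0$, Stokes' theorem shows that this equals
\[
\int\dd(\vartheta_0\wedge\vartheta_1)-2\int_DF_\psi\,\sigma=\int_D\vartheta\wedge\dd F_\psi-2\Cal(\psi)=-\Cal(\psi).
\]

\textbf{Step 2: plugs commute.}
Cut a flow box into consecutive sub-boxes $\overline D\times[z_j,z_{j+1}]$. Inserting $\psi_1$ in one of them and $\psi_2$ in the next is an insertion of $\psi_1\psi_2$ in their union. Indeed, composing the second map $w$ with $\psi_1$, extended by the identity to $\R^m$, does not change $w^*\sigma$.

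Inserting plugs keeps the field locally Clebsch. Lemma~\ref{lem-transport} therefore lets us move any one plug to an empty sub-box while the others stay in place. So the factors of a product can be permuted, and the class of $B\#_e\psi$ depends only on the image of $\psi$ in the abelianization of $\G(D)$. For $d\geq4$, Theorem~\ref{thm-perfect} shows that every plug can be removed.

\textbf{Step 3: merging, for $d=3$.}
Take a ball $D_0$ contained in the bases of all the boxes, and a subgroup $\psi^s$ of $\G(D_0)$ with $\Cal(\psi^s)=s$. By Step 2 and Theorem~\ref{thm-perfect}, each plug $\psi$ can be replaced by $\psi^{\Cal(\psi)}$, and its box can be restricted to the base $D_0$. We then move all plugs of $B'$ into consecutive sub-boxes of one box $e'$. By \eqref{eq-cal}, this gives $B'\sim_\Omega B\#_{e'}\psi^s$ with $s=\Hel(B)-\Hel(B')$. In the same way $B''\sim_\Omega B\#_{e''}\psi^s$, with the same $s$. One more application of Lemma~\ref{lem-transport} concludes the proof.
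\end{proof}

\begin{lemma}[Small perturbations are plugs]\label{lem-small}
Let $B\in\X$, let $B(x)\neq0$, and let $O$ be a neighborhood of $x$. There is a neighborhood $V$ of $x$ with the following property. If $B',B''\in\X$ are sufficiently $C^1$-close to $B$ and differ only on a compact subset of $V$, then $B''$ is obtained from $B'$ by inserting a plug in a flow box contained in $O$.
\end{lemma}

\begin{proof}
Choose coordinates $(\xi,z)$ in $O$, defined near some $\overline D\times[0,1]$, in which $\beta=\pi^*\sigma$ and $x=(0,1/2)$. On the slice $z=0$, integrating the density of $\beta'$ in $\xi_1$ gives coordinates in which $\beta'$ restricts to $\sigma$. Following the lines of $B'$ from $z=0$ to $z=1$ gives a flow box of $B'$. It is close to that of $B$, so its interior contains a fixed neighborhood $V$ of $x$.

In this box, $B''$ is transverse to the slices and vertical near the boundary. Each of its lines thus runs from the bottom to the top. Let $w(p)$ be the foot of the line through $p$. The forms $\beta''$ and $w^*\sigma$ are closed, have $B''$ in their kernel and agree on the bottom, so they are equal. Moreover $w=\pi$ near the bottom and the side, and $w=\psi\circ\pi$ near the top, for a compactly supported diffeomorphism $\psi$ preserving $\sigma$. The same construction along the segment from $B'$ to $B''$ shows that $\psi\in\G(D)$.
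\end{proof}

\subsection{From local to global}

\begin{proof}[Proof of Proposition~\ref{prop-main}]
Fix a flow box $e_0$ of $B_0$ with image $K_0\subset U\setminus\supp a$. It will be used to keep helicity constant. Let $\mathcal A$ be the set of fields $\beta_0+\dd a'$, with $a'$ smooth and compactly supported in $U\setminus K_0$. For $B\in\mathcal A$, define
\[
\widehat B=B\#_{e_0}\psi^{\,\Hel(B)-\Hel(B_0)}\quad\text{if }d=3,\qquad\widehat B=B\quad\text{if }d\geq4 .
\]
Here $\psi^s$ is inserted using $w(\xi,z)=\psi^{s\tau(z)}(\xi)$, with a fixed function $\tau$ as above. Thus $\widehat B_0=B_0$ and $\widehat B_1=B_1$. For $d=3$, every $\widehat B$ has helicity $\Hel(B_0)$. If forms $a'$ converge in $C^{1,\alpha}$ with supports in a fixed compact set, the fields $\widehat B$ converge in $E$.

Choose a connected open set $\Omega_0\supset K_0\cup\supp a$ with compact closure in $U$. Call $B\in\mathcal A$ \emph{non-degenerate} if $\nabla B$ is invertible at each zero of $B$ in $\overline{\Omega_0}$. In that case these zeros are finite in number, and $\Omega=\Omega_0\cap\{B\neq0\}$ is connected.

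\textbf{Step 1: away from the zeros.}
\emph{Let $B$ be non-degenerate, and let $b$ be a form with compact support in $\Omega\setminus K_0$. If $\beta^t=\beta+t\,\dd b$ has no zero in $\Omega$ for $0\leq t\leq1$, then $\widehat{B^1}\sim_U\widehat B$.}

Fix $t_0$. Apply Lemma~\ref{lem-small} to $B^{t_0}$ at each point of $\supp b$, with $O=\Omega\setminus K_0$. Split $b$ into finitely many terms $b_j$ supported in the resulting neighborhoods. For $t$ close to $t_0$, add the forms $(t-t_0)\dd b_j$ one at a time. No zero appears in $\Omega$, and each addition $B'\mapsto B''$ inserts a plug in $\Omega\setminus K_0$. So $\widehat{B'}$ and $\widehat{B''}$ both arise from $B'$ by inserting plugs in disjoint boxes, and for $d=3$ they have the same helicity. They are equivalent by Lemma~\ref{lem-plug}. The class of $\widehat{B^t}$ is thus locally constant, hence constant.

\textbf{Step 2: across the zeros.}
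\emph{Let $B$ be non-degenerate and $\beta^t=\beta+t\,\dd a$. Then $\widehat{B^t}\sim_U\widehat B$ for small $|t|$.}

Let $p_1,\dots,p_n$ be the zeros of $B$ in $\supp a$. If there are none, Step 1 applies. Otherwise, choose disjoint closed balls around them in $\Omega_0\setminus K_0$ that contain no other zero of $B$. Let $K$ be the union of these balls and $\supp a$.

By the implicit function theorem, $B^t$ has zeros $p_i(t)$ that depend smoothly on $t$, with $p_i(0)=p_i$. Choose a smooth family $\phi_t\in\G(U)$, supported in the balls, with $\phi_0=\mathrm{id}$ and $\phi_t(p_i(t))=p_i$. These maps commute with $B\mapsto\widehat B$, so we may replace $B^t$ by $\phi_{t*}B^t$. If $\beta=\dd A$, this field is $\beta+\dd b_t$, where
\[
b_t=\phi_{t*}(A+ta)-A .
\]
The forms $b_t$ are supported in $K$, tend to $0$ in $C^\infty$ as $t\to0$, and satisfy $\dd b_t(p_i)=0$.

The first-order Taylor polynomial of $b_t$ at $p_i$ is thus closed, so it has a polynomial primitive. We subtract from $b_t$ the differential of a cutoff of this primitive. This keeps the properties above, and now $b_t$ and $\nabla b_t$ vanish at each $p_i$.

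Let $r$ be the distance to $\{p_1,\dots,p_n\}$. Let $\chi_\epsilon$ be a cutoff that vanishes for $r\leq\epsilon$, equals $1$ for $r\geq2\epsilon$, and satisfies $|\nabla^j\chi_\epsilon|\leq C\epsilon^{-j}$ for $j\leq2$. On $K$ we have
\[
|\beta|\geq c\,r,\qquad|\dd(\chi_\epsilon b_t)|\leq C\|b_t\|_{C^2}\,r ,
\]
with $c,C>0$ independent of $t$ and $\epsilon$. For small $|t|$, Step 1 therefore applies to $b=\chi_\epsilon b_t$, for all small $\epsilon$. The remainder $(1-\chi_\epsilon)b_t$ is $O(\epsilon)$ in $C^1$ and bounded in $C^2$. It tends to $0$ in $C^{1,\alpha}$, so letting $\epsilon\to0$ proves the claim.

\textbf{Step 3: a generic path.}
Let $B_t=B_0+t(B_1-B_0)$. Choose a compact neighborhood $K_1$ of $K_0$ in $\Omega_0\setminus\supp a$ on which $B_0$ does not vanish. Take a finite-dimensional space of fields $Y$, with potentials compactly supported in $U\setminus K_0$, whose $1$-jets span all divergence-free $1$-jets at each point of $\overline{\Omega_0}\setminus\inte K_1$. Such fields are obtained by cutting off the potentials of affine fields in volume-preserving charts. For small $Y$, the field $B_t+Y$ has no zero in $K_1$.

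In a volume-preserving chart, the jets of degenerate zeros form an algebraic subset of $\R^d\times\mathfrak{sl}_d(\R)$ of codimension at least $d+1$. It is a finite union of submanifolds. The pair $(x,t)$ ranges over a manifold of dimension $d+1$. By parametric transversality, for almost every small $Y$, the field $B_t+Y$ is thus non-degenerate for all but countably many $t\in[0,1]$.

Let $I$ be continuous and $\G(U)$-invariant on $E(B_0,U)$. The function $t\mapsto I(\widehat{B_t+Y})$ is continuous. By Step 2, it is constant near each $t$ outside a countable set. Its range is then countable and connected, so it is constant. Letting $Y\to0$ gives $I(B_0)=I(B_1)$.
\end{proof}

\subsection{An invariant of smooth fields}

\begin{proof}[Proof of Proposition~\ref{prop-smooth}]
The group $\pi_1(\M)$ is non-elementary hyperbolic, so it has a homogeneous quasimorphism $q$ that is non-zero on some commutator \cite{calegari}. This means that $q(g^n)=nq(g)$ and that $|q(gh)-q(g)-q(h)|$ is bounded. Join each point of $\M$ to a base point by a minimizing geodesic, chosen measurably. Closing paths with these geodesics extends $q$ to all paths.

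For $B\in\X$, let $u_T(B)$ be the integral over $x\in\M$ of the value of $q$ on the trajectory of $x$ during $[0,T]$. The flow preserves volume, so $|u_{T+T'}-u_T-u_{T'}|\leq C$, with $C$ independent of $B$. Hence $\Xi=\lim_{T\to\infty}u_T/T$ exists along the integers, and $|\Xi-u_T/T|\leq C/T$. An element of $\G$ changes a trajectory, up to homotopy, by attaching paths of bounded length at both ends. So $\Xi$ is $\G$-invariant.

Lift two paths with the same origin to the universal cover. Their values under $q$ differ by at most $C(1+\ell)$, where $\ell$ is the distance between the lifted endpoints. Gr\"onwall's inequality and volume preservation then give
\[
|u_T(B')-u_T(B)|\leq C\big(1+Te^{T\|\nabla B\|_\infty}\|B'-B\|_{L^1}\big).
\]
Thus $\limsup|\Xi(B')-\Xi(B)|\leq3C/T$ as $B'\to B$ in $L^1$, for every integer $T\geq1$. This proves continuity.

Represent a commutator $g$ with $q(g)\neq0$ by an embedded loop. Take a smooth divergence-free field supported in a thin tube around it, whose lines are parallel copies of the loop. This field is exact, because the loop is null-homologous. Its value under $\Xi$ is $q(g)$ times its flux, which can be any real number. Adding a field supported in a disjoint ball adjusts the helicity to any value and leaves $\Xi$ unchanged.
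\end{proof}

\end{document}
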